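# The Number of Random Surfaces Needed to Separate a Local Relative Cluster

Claude

*Autonomous unpublished manuscript*

**Random embedding machines separate a local relative cluster of degree ε by a vote among random surfaces, whose number grows as $\epsilon^{-2}\ln(1/P)$ for failure probability $P$. We show that neither this power of ε nor its product with $\ln(1/P)$ is needed. For data of dimension $d\ge2$ and any embedding rule, a number of surfaces of order $d\,\epsilon^{-2d/(d+1)}+\epsilon^{-1}\ln(1/P)$ suffices, with voting weights close to one. This order is optimal in all three parameters, even when arbitrary weights are allowed. For hyperplanes in $R^n$ we go further. The exponent can be taken strictly below $2n/(n+1)$, the limit that discrepancy theory imposes on uniform approximation. In the plane it falls from 4/3 to 5/4, up to logarithms.**

## 1 Introduction

A layer of random threshold units can make two classes linearly separable. Baram (2001) explained this by a condition called local relative clustering. His main theorem asserts that $N>2\epsilon^{-2}\ln(1/P)$ random surfaces separate a cluster of degree ε with probability above $(1-P)^2$. The proof applies Chernoff's bound to two extreme points that are selected after the surfaces are drawn, and we shall see that the assertion fails without a dimension term. Uniform convergence repairs it, giving $N=O((d+\ln(1/P))/\epsilon^2)$ (Talagrand, 1994).

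The inverse square persists in work on random hyperplane tessellations (Plan & Vershynin, 2014; Oymak & Recht, 2015). Other separation theorems treat gaussian weights, with widths governed by covering numbers or by the number of data points (Dirksen, Genzel, Jacques, & Stollenwerk, 2022; Becchetti, Russo, & Skorupinski, 2026). Liu, Mao, and Xu (2025) beat the Monte Carlo rate with uniformly distributed units, for mean-square approximation of smooth functions.

The closest earlier results come from discrepancy theory. The exponent $2d/(d+1)$ is known for samples that are carefully selected (Matoušek, 1995). Alon, Gonen, Hazan, and Moran (2023) brought it to boosting and proved a corresponding lower bound, up to logarithms, for votes of half-spaces (see also da Cunha, Larsen, & Zou, 2026). Smirnov and Vershynin (2026) showed that a random sample acquires low discrepancy for boxes when a few of its points are moved.

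We keep the surfaces as they are drawn and adjust only the output weights. We first determine the worst-case number of surfaces up to a constant factor. We then show that, for hyperplanes, separating a cluster is polynomially cheaper than approximating all the separation probabilities. The reason is that only the boundary of the cluster matters, and this boundary is a level in an arrangement.

## 2 Local Relative Clustering and Cell Dimension

Let $D\subset R^n$ be a finite or countable set containing the data and the candidate clustering points. Countability serves only to avoid questions of measurability. A *surface* is a function $h:D\to\{\pm1\}$, and an *embedding rule* is a probability law μ on a family of surfaces. Independent draws $h_1,\dots,h_N$ give the internal representation
$$x(u)=(h_1(u),\dots,h_N(u)).$$
Put $p(u,u')=\mu\{h:h(u)\ne h(u')\}$. Following Baram, $U'$ is a *local relative cluster of degree ε* at $u^*$, with respect to $U^-$, if
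$$p(u^*,u^-)-p(u^*,u')\ge\epsilon\quad\text{for all }u^-\in U^-,\ u'\in U'.\tag{2.1}$$

We say that the family has *cell dimension $d$* on $D$, with constant $A$, if any $m\ge d$ of its surfaces produce at most $(Am/d)^d$ sign patterns on $D$. The classical counts of cells in arrangements give the following cases, with $A=4$.

- Hyperplanes and spheres in $R^n$ have $d=n$.
- Hyperplanes have $d=n-1$ if $D$ lies on a sphere, as normalized data do.

Also, any family has $d=\max(2,\lceil\log_2|D|\rceil)$ on a finite set $D$.

Fix $0<\eta<1$. A weight vector $w\in R^N$ is a *near vote* at $u^*$ if $w_i=a_ih_i(u^*)$ with $|a_i-1|\le\eta$ for every $i$. Baram's vote has all $a_i=1$. Throughout, $0<\epsilon\le1$, $0<P\le1/2$, and
$$r=\frac{2d}{d+1}.$$

## 3 Linear Separability with Fewer Surfaces

**Theorem 1.** *There is a constant $C$, depending only on $A$ and η, with the following property. Suppose the cell dimension is $d\ge2$ and*
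$$N\ge C\left(\frac{d}{\epsilon^{2d/(d+1)}}+\frac{\ln(1/P)}{\epsilon}\right).\tag{3.1}$$
*Then for any embedding rule, with probability at least $1-P$, every $u^*\in D$ has a near vote $w$ such that*
$$\big|(w,x(u))-N(1-2p(u^*,u))\big|\le\epsilon N/2\quad\text{for all }u\in D.\tag{3.2}$$
*In particular, every local relative cluster of degree ε at $u^*$ has a threshold θ with*
$$(w,x(u))-\theta\ge\epsilon N/2\ \text{ on }U',\qquad (w,x(u))-\theta\le-\epsilon N/2\ \text{ on }U^-.\tag{3.3}$$

For fixed $d$ and small ε, this requirement is below even the one asserted by Baram, and the margin is still of order $\epsilon N$. The next result shows that it cannot be reduced. Here linear separability permits arbitrary real weights and any positive margin.

**Theorem 2.**

*(a) There is an absolute constant $A_0$ such that, for all $d\ge2$ and $\epsilon\le10^{-3}$, some rule and finite set $D$ of cell dimension $d$, with constant $A_0$, have a cluster of degree ε that is not linearly separable for any choice of $N\le d\epsilon^{-r}/2$ of the surfaces.*

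*(b) For each $d\ge2$ there is $c_d>0$ such that, for $\epsilon\le c_d$, some rule on spheres in $R^d$ has a finite cluster of degree ε that is linearly separable with probability below 1/4 whenever $N\le c_d\epsilon^{-r}$. The same holds for hyperplanes in $R^{d+1}$ with $D$ on the unit sphere.*

*(c) For $\epsilon\le1/2$, two data points can require $N\ge\ln(1/P)/(2\epsilon)$.*

For each $A\ge A_0$ and $\epsilon\le10^{-3}$, equation 3.1 is therefore the exact worst-case order, simultaneously in $d$, ε, and $P$. The surfaces in part a are hyperplanes in a space of high dimension. Letting $d$ grow shows that no bound in terms of ε and $P$ alone can hold.

For hyperplanes and unrestricted data in $R^n$, theorem 1 gives the exponent $2n/(n+1)$. By polarity, equation 3.2 is then a statement about half-space discrepancy, for which that exponent is best possible (Alexander, 1990). Separation nevertheless needs less.

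**Theorem 3.** *For each $n\ge2$ there is $r_n<2n/(n+1)$, with $r_2=5/4$, such that the following holds. Take any rule on hyperplanes in $R^n$ and any finite sets $U',U^-$ satisfying equation 2.1. If*
$$N\ge C_{n,\eta}\left(\frac{\ln^7(2/\epsilon)}{\epsilon^{r_n}}+\frac{\ln(1/P)}{\epsilon}\right),\tag{3.4}$$
*then, with probability at least $1-P$, some near vote at $u^*$ and some θ satisfy equation 3.3.*

The bound does not depend on the number of data points. By theorem 2b, it is false for spheres. The proofs are in the appendix.

## 4 Machines for Multicluster Data

Suppose a class is a union of $K$ local relative clusters of degree ε under a common rule. Theorem 1 covers all clustering points at once. One random layer, of size independent of $K$, followed by $K$ near votes and an "or" unit, therefore classifies all the data correctly with probability at least $1-P$. The weights in equation 3.2 do not depend on the labels, so they also serve unseen points of $D$ that belong to the same clusters.

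**4.1 Finding the Weights.** For finite data, equation 3.3 and the constraints $|a_i-1|\le\eta$ form a linear program, which requires no knowledge of μ. If any separator will do, the perceptron rule can be run on the vectors $(x(u),\sqrt N)$. Their squared norm is $2N$, and that of $(w,-\theta/\sqrt N)$ is at most $5N$. The standard mistake bound gives at most $40/\epsilon^2$ updates.

**4.2 Why Equal Votes Are Not Enough.** On the line, let $u^*=0$, $U'=\{-1\}$, and $U^-=\{1\}$. Cut at $\pm1/2$ with probabilities $(1\pm\epsilon)/2$. The equal vote fails when at most half of the cuts are positive. By the Bhattacharyya bound for two coins, this has probability at least $(1-\epsilon^2)^N/4$. For small ε and $P$, equal votes thus need order $\epsilon^{-2}\ln(1/P)$ surfaces.

## 5 Examples

Table 1 gives the worst-case exponent of $1/\epsilon$ for fixed dimension and confidence, ignoring logarithms.

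Table 1: Exponents of the Embedding Set Size.

| Surfaces and data | Equal vote | Sufficient here | Necessary |
|---|---|---|---|
| Circles in $R^2$ | 2 | 4/3 | 4/3 |
| Spheres in $R^n$, $n\ge2$ | 2 | $2-2/(n+1)$ | $2-2/(n+1)$ |
| Hyperplanes, normalized data, $n\ge3$ | 2 | $2-2/n$ | $2-2/n$ |
| Lines in $R^2$ | 2 | 5/4 | 1 |
| Hyperplanes in $R^n$, $n\ge2$ | 2 | $r_n<2-2/(n+1)$ | $2-2/n$ |

In the first three rows the bounds match without any logarithmic loss. There is also a gain in high dimension. For $M\ge2$ points, theorem 1 requires $O(\epsilon^{-2}\ln M+\epsilon^{-1}\ln(1/P))$ surfaces, where a union bound requires $O(\epsilon^{-2}\ln(M/P))$.

## 6 Conclusion

We have found the exact order of the number of random surfaces needed to separate a local relative cluster in cell dimension $d$, and we have shown that hyperplanes in $R^n$ do strictly better than their dimension suggests. The exact exponent for hyperplanes on unrestricted data remains open. Our bound on it improves with any better power bound on the complexity of consecutive levels in arrangements.

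## Appendix

The constants $C,c>0$ may change from line to line. In section A.1 they depend only on $A$ and η. In section A.3 they may also depend on $n$.

### A.1 Proof of Theorem 1

We begin with the packing lemma of Haussler (1995), in the form we need.

**Lemma 1.** *In cell dimension $d\ge1$, under any rule and for $0<\delta\le1$, a subset of $D$ with pairwise distances $p>\delta$ has at most $(B/\delta)^d$ points, where $B=B(A)\ge1$.*

*Proof.* Let $V$ be the VC dimension of the functions $h\mapsto h(u)$. Either $V<d$ or $2^V\le(AV/d)^d$, so $V\le Cd$ with $C\ge1$. There is a predictor that learns any such function from $s$ independent labeled surfaces with expected error at most $2V/(s+1)$ (Haussler, Littlestone, & Warmuth, 1994).

Take $s=\lceil8Cd/\delta\rceil$. Each point of the subset is then learned with error below $\delta/2$ with probability at least 1/2. Two points with the same sample pattern cannot both be learned this well. So the subset has at most $2(As/d)^d$ points. ∎

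For a list $T$ of $m$ surfaces, let $\Phi\subset\{\pm1\}^m$ be its set of patterns on $D$, and define
$$\Delta(T)=\min_{\|z\|_1=m}\ \max_{\phi\in\Phi}|(z,\phi)|.$$
Part a of the next lemma is a fractional form of Matoušek's (1995) bound, with explicit dependence on $d$. We use the gaussian method, as in Giannopoulos (1997).

**Lemma 2.** *(a) $\Delta(T)\le C\sqrt d\,m^{1/2-1/(2d)}$.*

*(b) If at most $m/2$ Hamming balls of radius ρ cover Φ, then $\Delta(T)\le C\sqrt{\rho\ln(2|\Phi|)}$.*

*Proof.* (a) Let $Q_j$ be a maximal subset of Φ with pairwise Hamming distances above $2^{-j}m$. Then $Q_0$ is a single vector, and eventually $Q_j=\Phi$. The *links* at level $j\ge1$ are the differences between each member of $Q_j$ and a nearest member of $Q_{j-1}$. The link at level 0 is the member of $Q_0$. Every φ is a sum of links, at most one from each level, and a link at level $j$ has Euclidean norm at most $3\sqrt{2^{-j}m}$.

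Define the real number $j_0$ by $(B2^{j_0})^d=m$, and put $e_j=j-j_0$. By lemma 1, level $j$ has at most $m2^{de_j}$ links. Set
$$\lambda_j=2^{e_j}\ \text{ if }e_j<0,\qquad\lambda_j=2\sqrt{d(1+e_j)}\ \text{ if }e_j\ge0.$$
For a standard normal ξ, the quantity $-\ln\Pr\{|\xi|\le\lambda_j\}$ is at most $1+|e_j|$ in the first case and at most $2e^{-2d(1+e_j)}$ in the second. Summed over all links, these quantities give at most $C_1m$, with $C_1$ absolute.

The gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). Hence, with probability at least $e^{-C_1m}$, a standard gaussian $z\in R^m$ satisfies $|(z,\ell)|\le\lambda_j\|\ell\|_2$ for every level $j$ and every link ℓ at that level. On the other hand, since $Ee^{-|\xi|/c}\le c$, Markov's inequality gives $\Pr\{\|z\|_1\le cm\}\le(ec)^m$. For $c=e^{-C_1-2}$, some $z$ therefore has $\|z\|_1>cm$ and
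$$\max_\phi|(z,\phi)|\le3\sqrt{m2^{-j_0}}\sum_j\lambda_j2^{-e_j/2}\le C\sqrt d\,m^{1/2-1/(2d)}.$$
Rescaling $z$ proves part a.

(b) Let Π be the orthogonal projection onto the orthogonal complement of the centers, and let $z$ be the projection of a standard gaussian vector. Then $E\|z\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge c\,\mathrm{tr}\,\Pi\ge cm/2$. Each $(z,\phi)$ has variance at most $4\rho$, so $E\max_\phi|(z,\phi)|\le C\sqrt{\rho\ln(2|\Phi|)}$. For some $z\ne0$, the ratio of $\max_\phi|(z,\phi)|$ to $\|z\|_1$ is at most the ratio of their expectations. ∎

A family of partial patterns, with entries in $\{0,1,*\}$, *shatters* a set of coordinates if it realizes every binary pattern there. A *completion* replaces each $*$ by 0 or 1. The following argument is due to Alon, Hanneke, Holzman, and Moran (2021). We retain the ratio $N/V$ inside the logarithm, which is what makes equation 3.1 free of logarithms of ε.

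**Lemma 3.** *If $\Psi\subset\{0,1,*\}^{2N}$ shatters no set of size above $V>0$, then some family $S$ with $\ln|S|\le CV\ln^2(e+N/V)$ contains a completion of every member of Ψ.*

*Proof.* For $\Psi'\subset\Psi$, let $\sigma(\Psi')$ count the shattered sets, and let $\Psi'_{i,y}$ consist of the members with entry $y$ at $i$. Then $\sigma(\Psi'_{i,0})+\sigma(\Psi'_{i,1})\le\sigma(\Psi')$. Indeed, the sets counted on the left omit $i$, and a set counted twice is still shattered by $\Psi'$ after $i$ is added.

To complete ψ, start with $\Psi'=\Psi$ and scan the coordinates. At $i$, write the $y$ that maximizes $\sigma(\Psi'_{i,y})$, with ties resolved as 0. If $\psi_i=1-y$, correct the entry and replace $\Psi'$ by $\Psi'_{i,1-y}$. Each correction at least halves σ, and ψ stays in $\Psi'$. There are thus at most $\log_2\sigma(\Psi)$ corrections, and their positions determine the completion.

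For all $k>0$ we have $\ln\sum_{i\le k}\binom{2N}{i}\le3k\ln(e+N/k)$. Apply this with $k=V$ to bound $\sigma(\Psi)$, and then with $k=5V\ln(e+N/V)$ to count the sets of corrections. ∎

We also use an offset form of symmetrization (compare Liang, Rakhlin, & Sridharan, 2015). Suppose fixed pairs of bits are independently put in random order $(s_i,s_i')$. For $q>1$ and $\beta=4(q-1)/(q+1)^2\le1/2$,
$$E\exp\Big(\beta\sum_i(s_i'-qs_i)\Big)\le1.\tag{A.1}$$
An equal pair contributes a factor of at most 1. An unequal pair contributes $e^{-(q-1)\beta/2}\cosh((q+1)\beta/2)$, which is at most 1 because $\cosh y\le e^{y^2/2}$.

Let $Z$ be the error of the best near votes:
$$Z=\sup_{u^*\in D}\ \min_{w\text{ near vote at }u^*}\ \sup_{u\in D}\big|(w,x(u))-N(1-2p(u^*,u))\big|.$$
Given $0<\tau\le1$, put $q=(1+\eta)^{1/3}$, $t_k=\tau q^k$, and $\gamma_k=t_k-t_{k-1}$. Sums over $k$ run from 1 to the first positive index with $t_k\ge1$, so that $\sum_k\gamma_k<2$.

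**Lemma 4.** *Let $N\ge d$, and let $H$ be a list of $2N$ independent surfaces. Let $V_k>0$ be symmetric functions of $H$ such that every sublist $T$ with $2\Delta(T)\ge\gamma_k|T|$ has $|T|\le V_k$. Then, for some $\lambda=\lambda(\eta)>0$,*
$$Ee^{\lambda Z}\le E\exp\Big(\tau N+d\ln\frac{2AN}{d}+C\sum_k\gamma_kV_k\ln^2(e+N/V_k)\Big).\tag{A.2}$$

*Proof. Duality.* Let $G_{u^*}$ be the convex hull of the functions $h\mapsto\pm h(u^*)h(u)$, $u\in D$, and let $G$ be the union of these hulls. The coefficients $a_i$ range over a compact cube, so the minimax theorem, applied for each $u^*$, gives
$$Z=\sup_{g\in G}\sum_{i=1}^N\big(E_\mu g-g(h_i)-\eta|g(h_i)|\big).$$
Let $h_i'$ be independent copies of the $h_i$, so that the two samples form $H$. By Jensen's inequality, replacing $E_\mu g$ by $g(h_i')$ can only increase $Ee^{\lambda Z}$. In terms of positive and negative parts,
$$g(h')-g(h)-\eta|g(h)|\le\big[g_+(h')-q^3g_+(h)\big]+(1-\eta)\big[g_-(h)-q^3g_-(h')\big].$$
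Since $G=-G$ and the two samples are exchangeable, the Cauchy–Schwarz inequality yields
$$Ee^{\lambda Z}\le Ee^{2\lambda W},\qquad W=\sup_{g\in G}\sum_i\big(g_+(h_i')-q^3g_+(h_i)\big)\ge0.$$

*Counting.* Condition on the unordered pairs $\{h_i,h_i'\}$. For each $k$, assign to $g$ the partial pattern on $H$ that is 1 where $g\ge t_k$ and 0 where $g\le t_{k-1}$.

Suppose the patterns of $G_{u^*}$ shatter $T$. Take $z$ attaining $\Delta(T)$, and multiply its entry at each $h$ by $h(u^*)$. Then $|(z,g)|\le\Delta(T)$ for all $g\in G_{u^*}$. Choose $g$ with pattern 1 on the positive entries of $z$ and 0 on the others, and $g'$ with the opposite pattern. This gives $\gamma_k|T|\le(z,g-g')\le2\Delta(T)$, so $|T|\le V_k$.

The restriction of $G_{u^*}$ to $H$ depends only on the sign pattern of $u^*$ on $H$. By lemma 3, all the partial patterns therefore have completions in a family $S_k$ with
$$\ln|S_k|\le d\ln(2AN/d)+CV_k\ln^2(e+N/V_k).$$
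This family is chosen without reference to the order within the pairs.

*Summing the levels.* Let $s^{(k)}\in S_k$ complete the $k$th pattern of $g$, and put $\tilde g=\sum_k\gamma_ks^{(k)}$. Where $g\le\tau$, we have $\tilde g=0$. Where $t_j<g\le t_{j+1}$, we have $t_j-\tau\le\tilde g\le t_{j+1}-\tau$. In both cases $g_+/q-\tau\le\tilde g\le qg_+$. Hence
$$W\le q\tau N+q\sum_k\gamma_kY_k,\qquad Y_k=\max_{s\in S_k}\sum_i(s_i'-qs_i).$$
By equation A.1, the conditional expectation of $e^{\beta Y_k}$ is at most $|S_k|$. Take $\lambda=\beta/(4q)$. Hölder's inequality, with weights $\gamma_k/2$ of sum below 1, bounds the conditional expectation of $e^{2\lambda W}$ by $e^{\tau N}\prod_k|S_k|^{\gamma_k/2}$. This proves equation A.2. ∎

To prove theorem 1, take $\tau=(d/N)^{1/r}$, and note that $4/3\le r<2$. By lemma 2a, $2\Delta(T)\ge\gamma_k|T|$ implies $|T|\le Cd\gamma_k^{-r}$. We may thus take $V_k=CNq^{-rk}$, and then
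$$\sum_k\gamma_kV_k\ln^2(e+N/V_k)\le C\tau N\sum_kk^2q^{-k/3}\le C\tau N.$$
Also $d\ln(2AN/d)\le Cd(N/d)^{1/4}\le C\tau N$. By Markov's inequality,
$$Z\le C\big(\tau N+\ln(1/P)\big)$$
with probability at least $1-P$. Under equation 3.1 this is at most $\epsilon N/2$, which is equation 3.2. Equation 3.3 follows with $\theta=N(1-2t-\epsilon)$, where $t=\sup_{u\in U'}p(u^*,u)$. ∎

### A.2 Proof of Theorem 2

**Part a.** Random incidence patterns are a standard source of lower bounds for sparse mixtures (Klein & Young, 2015). Here we must also control the cell dimension and allow signed weights. Put
$$m=2\lfloor d\epsilon^{-r}/2\rfloor,\quad L=(m/d)^{1/d},\quad\nu=\frac m{4L},\quad B_0=\lceil e^{40}\rceil,\quad M=mB_0^d.$$
Since $m/d\ge10^4-1$, we have $\nu\ge16d$. Draw $M$ points of $\{0,1\}^m$, each coordinate being 1 independently with probability $1/(2L)$. Let $D$ consist of these points and $u^*=0$. The rule is uniform on the $m$ hyperplanes $u_i=1/2$, so $p(0,u)=|u|/m$, where $|u|$ counts the ones.

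Let $U'$ and $U^-$ consist of the drawn points with $|u|\le2\nu-\sqrt{d\nu}$ and $|u|\ge2\nu+\sqrt{d\nu}$, respectively. The degree is at least $2\sqrt{d\nu}/m=(d/m)^{1/r}\ge\epsilon$.

*No half of the coordinates separates the classes.* Fix a set $T$ of $m/2$ coordinates, and reveal them. Call a point typical if its number of ones in $T$ is within $\sqrt{d\nu}$ of ν. By Chebyshev's inequality, each point is typical with probability at least 1/2. At least $M/4$ points are therefore typical, except with probability $e^{-M/8}$.

We use the reverse Chernoff bound of Klein and Young (2015). For a binomial variable $X$ with mean ν and success probability at most 1/2, each of the events $X\ge(1+\xi)\nu$ and $X\le(1-\xi)\nu$ has probability at least $e^{-9\xi^2\nu}$, provided that $0<\xi\le1/2$ and $\xi^2\nu\ge3$. Take $\xi=2\sqrt{d/\nu}$. The unrevealed coordinates then put a typical point in either prescribed class with probability at least $e^{-36d}$, independently over the points.

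By Sauer's lemma, threshold functions of the revealed coordinates give at most $(eM/m)^m$ labelings of the points. The probability that some $T$ separates the classes is thus at most
$$2^m\Big[e^{-M/8}+(eB_0^d)^m\exp(-e^{-36d}M/4)\Big]<1/4,$$
because $e^{-36d}M\ge me^{4d}$ and $\ln B_0<41$.

*The cell dimension is $d$.* Consider $s$ coordinates, with $d\le s\le dL$, and put $y=s/(dL)\le1$. A point has more than $d$ ones there with probability at most $\rho=(ey/2)^{d+1}$. Let $R=\lceil(8B_0s/d)^d\rceil\ge8s^2$. Since $my^d=d(s/d)^d$,
$$eM\rho/R\le ed(e/2)^{d+1}8^{-d}y\le y/2.$$
So $R$ or more such points occur with probability at most $(y/2)^R$. The number of choices of the coordinates is at most
$$(em/s)^s=\big(e(s/d)^{d-1}y^{-d}\big)^s\le e^{s^2}y^{-s^2}.$$
The total failure probability is at most $\sum_{s\ge2}e^{-4s^2}<1/4$. Outside this event, the number of patterns is at most $(es/d)^d+R-1\le(9B_0s/d)^d$. For $s>dL$, the same bound follows from $|D|\le dL^dB_0^d+1$.

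Both properties hold for some draw, which proves part a with $A_0=9B_0$.

**Part b.** Let $u_1,\dots,u_m$ be a grid of spacing $1/L$ in $[0,1]^d$, with $m=L^d$. Draw a unit normal $v$ uniformly and an offset $b$ uniformly from $[-\sqrt d,\sqrt d]$. Let $\mu_0$ be the law of the resulting sign pattern $\phi\in\{\pm1\}^m$ on the grid. It is symmetric under $\phi\mapsto-\phi$, and
$$\Gamma_{jk}:=E_0\phi_j\phi_k=1-c\|u_j-u_k\|_2,$$
where constants may now depend on $d$.

We need an inequality of Alexander's (1990) type. If $\sum_ja_j=0$, the identity $2\sqrt\pi\,|y|=\int_0^\infty(1-e^{-sy^2})s^{-3/2}ds$ gives
$$(a,\Gamma a)=c\int_0^\infty\sum_{j,k}a_ja_ke^{-s\|u_j-u_k\|_2^2}\,s^{-3/2}ds\ \ge\ c_1\|a\|_2^2/L.\tag{A.3}$$
For the last step, the gaussian kernel matrix is positive semidefinite for every $s$, and its off-diagonal row sums are at most 1/2 once $s\ge CL^2$.

Take the largest integer $L$ with $\epsilon^2L^{d+1}\le c_1$, so that $m\ge c\epsilon^{-r}$. Let $\sigma\in\{\pm1\}^m$. By equation A.3, there are a vector $a$ with zero sum and a scalar $t$ such that $\Gamma a=\epsilon\sigma+t\mathbf 1$. From $(a,\Gamma a)\le\epsilon\sqrt m\|a\|_2$ and equation A.3, we get $(a,\Gamma a)\le\epsilon^2mL/c_1\le1$. Put $f(\phi)=(a,\phi)$ and
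$$\rho_\sigma=1+f+|f|-E_0|f|.$$
Since $f$ is odd and $E_0f^2\le1$, this is a probability density with respect to $\mu_0$, and
$$E_0\rho_\sigma^2\le3,\qquad E_0\rho_\sigma\phi_j=\epsilon\sigma_j+t.$$

Realize each pattern in the support of $\mu_0$ by a ball, approximating the half-space, that contains exactly the grid points with $\phi_j=-1$. Place $u^*$ outside these finitely many balls. Under the rule $\rho_\sigma\mu_0$ we have $p(u^*,u_j)=(1-t-\epsilon\sigma_j)/2$. Hence the points with $\sigma_j=1$ form a cluster of degree ε with respect to the others.

Let $\pi_\sigma$ and $\pi_\sigma^0$ be the probabilities that $N$ surfaces make the labeling σ linearly separable, under this rule and under $\mu_0$. The Cauchy–Schwarz inequality gives $\pi_\sigma^2\le3^N\pi_\sigma^0$. Take $N=\lfloor m/20\rfloor-1$. Any $N$ surfaces separate at most $(20e)^{m/20}$ labelings, by Sauer's lemma. Some σ therefore has
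$$\pi_\sigma^2\le(60e)^{m/20}2^{-m}\le e^{-2m/5}.$$
For small ε this gives $\pi_\sigma<1/4$, and fewer surfaces can only do worse. Inverse stereographic projection carries the example to the unit sphere of $R^{d+1}$ and turns the spheres into hyperplane sections.

**Part c.** Let $U'=\{u^*\}$ and $U^-=\{u\}$, with $p(u^*,u)=\epsilon$. The two representations coincide with probability $(1-\epsilon)^N\ge e^{-2\epsilon N}$. ∎

### A.3 Proof of Theorem 3

Take $u^*=0$. Each sign pattern of a hyperplane on the finite set $U'\cup U^-\cup\{0\}$ occurs on an open set of parameters $(v,b)$. Spreading the probability of each pattern over such a set leaves the law of the representations unchanged. We may thus assume that μ is absolutely continuous. Then $p(0,\cdot)$ is continuous and nondecreasing along rays from 0.

**Moving the data to the boundary.** Put $t=\max_{U'}p(0,u)$, and fix a sphere centered at 0 that encloses the data. Move each nonzero point of $U'$ outward along its ray until $p(0,u)=t$ or it reaches the sphere. Move each point of $U^-$ inward until $p(0,u)=t+\epsilon$. Let $D$ now consist of 0 and the moved points.

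For a near vote at 0, the value $(w,x(u))$ is nonincreasing along rays. Equation 3.3 for the moved points therefore implies it for the original ones. It suffices to prove that $Z\le\epsilon N/2$ for this $D$.

**The size of a level.** Given $s$ points in general position in $R^n$, a *$k$-facet* is a simplex spanned by $n$ of them with exactly $k$ points on one side of its hyperplane. There is an exponent κ with $n-1\le\kappa<n$ such that the number of $k$-facets, summed over any $J$ consecutive values of $k$, is at most
$$Cs^\kappa J^{n-\kappa}.\tag{A.4}$$

For $n=2$, this is Dey's (1998) bound on consecutive levels, with $\kappa=4/3$. For $n\ge3$, it follows from the argument of Alon, Bárány, Füredi, and Kleitman (1992); see also Matoušek (2002, chaps. 9 and 11). Their point selection theorem, applied to a generic projection, provides $\zeta=\zeta(n)\ge1$ with the following property: among any $\alpha s^n$ simplices spanned by $n$ of the points, some line crosses the relative interiors of at least $c\alpha^\zeta s^n-Cs^{n-1}$. By Lovász's lemma, a line crosses $O(s^{n-1})$ $k$-facets for each $k$ (see Welzl, 2001). Thus $\alpha^\zeta\le CJ/s$, which is equation A.4 with $\kappa=n-1/\zeta$.

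**Lemma 5.** *For $0<\delta\le1$, a subset of a level set of $p(0,\cdot)$ with pairwise distances $p>\delta$ has at most $C\delta^{-\kappa}$ points.*

*Proof.* Fix $Q$ such points, at level $t'$, and draw $s$ hyperplanes from μ. Almost surely they are in general position. By the law of large numbers, for large $s$ each point is separated from 0 by $t's+o(s)$ hyperplanes, and from each of the other points by more than $\delta s$.

Each of the points is separated by at most $\delta s/4$ hyperplanes from at least $c(\delta s)^n$ vertices of the arrangement. This is the volume estimate of Chazelle and Welzl (1989). It follows by induction on $n$, applied within each of the first $\lfloor\delta s/8\rfloor$ hyperplanes met by a ray that meets at least half of them.

For large $s$, these $Q$ sets of vertices are disjoint. The number of hyperplanes separating any of these vertices from 0 lies in a common range of at most $\delta s$ consecutive values. Polarity sends the hyperplane $(y,u)=1$ to the point $y$, and it sends a vertex separated from 0 by $k$ hyperplanes to a $k$-facet. Equation A.4 gives $Qc(\delta s)^n\le Cs^n\delta^{n-\kappa}$. ∎

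The set $D\setminus\{0\}$ lies on two level sets and one sphere. Apply lemma 5 to the former and lemma 1, with $d=n-1$, to the latter. For every $\delta\le1$, it follows that $D$ has a δ-cover in the distance $p$ by at most $C_2\delta^{-\kappa}$ of its points.

**Discrepancy of sublists.** Let $H$ be a list of $2N$ independent hyperplanes, with $N$ larger than a constant. Define
$$\Lambda=\max_{u,u'\in D}\big(\#\{h\in H:h(u)\ne h(u')\}-4Np(u,u')\big)\ge0.$$
Introduce an independent copy of $H$. On the resulting $4N$ hyperplanes, the pairs $(u,u')$ produce at most $(CN)^{2n}$ separation patterns. Jensen's inequality and equation A.1 with $q=2$ give
$$Ee^{4\Lambda/9}\le(CN)^{2n}.\tag{A.5}$$

Define $m_0$ and ω by $m_0^{1-1/n}=Nm_0^{-1/\kappa}=N^\omega$. Since $\kappa<n$,
$$\omega=\frac{1-1/n}{1-1/n+1/\kappa}<1-\frac1n.$$
Let $T$ be a sublist of $H$ of size $m$. If $m\le m_0$, lemma 2a gives $\Delta(T)\le CN^{\omega/2}$. If $m>m_0$, use the cover with $\delta=(2C_2/m)^{1/\kappa}$. It covers the patterns on $T$ by at most $m/2$ Hamming balls of radius $4N\delta+\Lambda\le CN^\omega+\Lambda$, so lemma 2b applies. In both cases,
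$$\Delta(T)\le\Delta^*:=C\sqrt{(N^\omega+\Lambda)\ln N}.$$

**Completing the proof.** Apply lemma 4 with $d=n$, $\tau=1/N$, and $V_k=2\Delta^*/\gamma_k\ge1$. There are $O(\ln N)$ indices $k$, so the exponent in equation A.2 is at most
$$C\big(N^{\omega/2}+\sqrt\Lambda\big)\ln^{7/2}N\le CN^{\omega/2}\ln^{7/2}N+C\ln^7N+4\Lambda/9.$$
By equation A.5 and Markov's inequality, with probability at least $1-P$,
$$Z\le C\big(N^{\omega/2}\ln^{7/2}N+\ln(1/P)\big).$$
Put $r_n=2/(2-\omega)$, which is less than $2n/(n+1)$. Equation 3.4 then gives $Z\le\epsilon N/2$. For $n=2$, we have $\kappa=4/3$, $\omega=2/5$, and $r_2=5/4$. ∎

## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica, 10*, 115–136.

Alon, N., Bárány, I., Füredi, Z., & Kleitman, D. (1992). Point selections and weak ε-nets for convex hulls. *Combin. Probab. Comput., 1*, 189–200.

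Alon, N., Gonen, A., Hazan, E., & Moran, S. (2023). Boosting simple learners. *TheoretiCS, 2*.

Alon, N., Hanneke, S., Holzman, R., & Moran, S. (2021). A theory of PAC learnability of partial concept classes. In *Proc. FOCS*.

Baram, Y. (2001). Random embedding machines for pattern recognition. *Neural Computation, 13*, 2533–2548.

Becchetti, L., Russo, M., & Skorupinski, R. (2026). Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.

Chazelle, B., & Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom., 4*, 467–489.

da Cunha, A., Larsen, K. G., & Zou, L.-Y. (2026). Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383.

Dey, T. K. (1998). Improved bounds for planar k-sets and related problems. *Discrete Comput. Geom., 19*, 373–382.

Dirksen, S., Genzel, M., Jacques, L., & Stollenwerk, A. (2022). The separation capacity of random neural networks. *J. Mach. Learn. Res., 23*.

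Giannopoulos, A. (1997). On some vector balancing problems. *Studia Math., 122*, 225–234.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A, 69*, 217–232.

Haussler, D., Littlestone, N., & Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput., 115*, 248–292.

Klein, P., & Young, N. E. (2015). On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput., 44*, 1154–1172.

Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proc. COLT*.

Liu, X., Mao, T., & Xu, J. (2025). Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom., 13*, 593–601.

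Matoušek, J. (2002). *Lectures on discrete geometry*. New York: Springer.

Oymak, S., & Recht, B. (2015). Near-optimal bounds for binary embeddings of arbitrary sets. arXiv:1512.04433.

Plan, Y., & Vershynin, R. (2014). Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom., 51*, 438–461.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc., 62*, 626–633.

Smirnov, G., & Vershynin, R. (2026). Random sets are close to low-discrepancy sets. arXiv:2607.12263.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab., 22*, 28–76.

Welzl, E. (2001). Entering and leaving j-facets. *Discrete Comput. Geom., 25*, 351–364.
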